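# Diversifying Wrong-Way Risk across Counterparties

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case credit valuation adjustment (CVA) is the largest expected default loss compatible with a given market model and a given credit model. We ask how this bound diversifies when the credit model describes many counterparties jointly. Our portfolio has a fixed number of classes of $n$ counterparties each. Members of a class share an exposure that is a Brownian semimartingale, and defaults are independent given a credit factor. Under moment conditions, the bound equals $n$ times the worst case for the factor alone, plus a correction of order at most $\sqrt n\ln n$. For low-dimensional credit models, which include independent defaults and Gaussian copulas with bounded marginal densities, the correction is $(\kappa/\pi+o(1))\sqrt n\ln n$, with $\kappa$ given by a trace norm formula. For nondegenerate lognormal default intensities, $\kappa/\pi$ is replaced by $\kappa/(2\pi)$. With independent defaults, a grid of $d$ dates and a relative entropy budget $\eta$ replace $\ln n$ by $\ln\min(n,d,\eta)$ as this minimum grows, and the linear programming estimator based on $N$ paths behaves in expectation as if $\eta=\ln N$. We also find the effect of finitely many martingale constraints in the independent case.

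Keywords: credit valuation adjustment, wrong-way risk, granularity adjustment, optimal transport, relative entropy.

## 1 Introduction

A derivatives dealer trades with many counterparties, and its exposures to all of them move with the same few market variables. Wrong-way risk is the danger that defaults arrive when those exposures are high. A single default can be timed to meet the market at a bad moment. A thousand defaults that occur independently of one another are much harder to align with one market path, so some wrong-way risk should diversify. This paper determines how much remains.

Glasserman and Yang [10] bound wrong-way risk for one counterparty. They fix the law of the market and the law of the default time and maximize the CVA over all joint laws. They estimate the maximum by a linear program, moderate it with a relative entropy constraint, and allow martingale constraints. Their bounds can be added across counterparties, but the sum ignores what the credit model says about dependence among defaults. It can be attained by letting identical counterparties default simultaneously, even if the credit model makes them independent.

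We instead hold the entire portfolio credit model fixed. There are $K$ classes of $n$ counterparties, with $K$ fixed. Each class has one exposure process driven by Brownian motion, and defaults are independent given a credit factor. Let $nc_*$ be the worst-case CVA when the market may depend on the defaults only through the factor. Under the moment conditions of Section 2, the unrestricted worst case is

$$
\mathrm{CVA}_*=nc_*+\frac{\kappa}{\pi}\sqrt n\,\ln n+o(\sqrt n\ln n)
$$

for a class of low-dimensional credit models that includes independent defaults. For one class with independent defaults, exposure volatility $\sigma_t$ and default density $f$, the constant is $\kappa=\mathbb E\int|\sigma_t|\sqrt{f(t)}\,dt$. If default intensities are instead nondegenerate lognormal diffusions, the expansion holds with $2\pi$ in place of $\pi$.

A heuristic explains both constants. The $j$th Fourier mode of a Brownian path has size about $1/(\pi j)$. Idiosyncratic default noise has size $\sqrt n$ in every mode up to about $j=n$. Aligning the two, mode by mode, produces a harmonic sum. A diffusing intensity adds systematic noise of size $n/j$, which masks the idiosyncratic noise for $j<\sqrt n$ and so removes half of the sum. The proofs must handle random volatility and must preserve both marginal laws exactly.

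For independent defaults we also treat the other parts of the method of [10]. A time grid or an entropy budget lowers the argument of the logarithm and leaves the constant unchanged. So does the use of a finite sample: recovering a fixed fraction of the correction requires a number of paths exponential in a power of $n$. Martingale constraints replace $\kappa$ by a hedging error. The logarithm comes from joint laws under which defaults carry information about later market moves, and the bound of [10] admits such laws.

The closest work on portfolios is Memartoluie, Saunders, and Wirjanto [17]. They compute worst-case joint laws of market and systematic credit factors for conditional value-at-risk, and they assume that idiosyncratic credit risk is independent of the market. Our correction measures the cost of that assumption for expected loss. It is a granularity adjustment in the sense of Gordy [11], whose adjustment to value-at-risk has order $1/n$ per name. Bo and Capponi [5] derive large-portfolio limits of CVA within a specified joint model. Bernard et al. [3] bound risk in factor models when the dependence among the components, given the factor, is unknown.

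On the mathematical side, the largest covariance between two Gaussian vectors is a trace norm (Olkin and Pukelsheim [18]). The constant $1/\pi$ is that of triangular truncation; see Kwapień and Pełczyński [12] for the logarithm and Angelos, Cowen, and Narayan [1] for the constant. We borrow a matrix factorization of Bennett [2], applied to private counting by Fichtenberger, Henzinger, and Upadhyay [7]. Liu [14] determines, up to universal constants, the largest expectation of a Gaussian process at a random index with a prescribed law, and gives a bound involving mutual information. That framework includes our problem when exposures are Gaussian and defaults are independent. Our results give exact constants, allow non-Gaussian exposures, and isolate a second-order term in factor models. We are not aware of an earlier expansion of this kind.

Section 2 sets up the model, and Section 3 states the main expansions. Section 4 treats entropy constraints and estimation, Section 5 gives examples, and Section 6 adds martingale constraints. Proofs are in the appendices.

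## 2 Problem Formulation

We take the time horizon to be 1. The market model is an $m$-dimensional Brownian motion $W$, with law $p$. The discounted exposure to each member of class $k$ is the $k$th component of

$$
X_t=A_t+M_t,\qquad M_t=\int_0^t\sigma_s\,dW_s. \tag{2.1}
$$

Here $\sigma$ is a progressively measurable $K\times m$ matrix process. The process $A$ is a function of $W$, not necessarily adapted, with right-continuous paths of finite variation. Write $\|A^k\|_{\rm v}$ for $|A^k_1|$ plus the total variation of $A^k$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. We assume throughout that

$$
\mathbb E\int_0^1|\sigma_t|^4dt<\infty,\qquad \mathbb E\|A^k\|_{\rm v}^2<\infty,\quad k=1,\dots,K. \tag{2.2}
$$

If a portfolio value $V$ has this form with a continuous adapted drift, then so does $V^+$, by Tanaka's formula, with volatility multiplied by $\mathbf 1\{V>0\}$. We do not require $X\ge0$.

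The credit model has a factor $S$ with values in a Polish space. Given $S$, the default times $\tau_{ki}\in(0,1]\cup\{\infty\}$, $k\le K$, $i\le n$, are independent, and $\tau_{ki}$ has density $f_k(t)=f_k(t,S)$ on $(0,1]$. The value $\infty$ means survival to the horizon. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2([0,1];\mathbb R^K)$. We assume throughout that

$$
\mathbb E\|f\|^2<\infty. \tag{2.3}
$$

We speak of *independent defaults* when $S$ is constant. None of $X$, $S$ and $f$ depends on $n$.

Let $q$ be the law of $(S,\tau)$, and let $\Pi(p,q)$ be the set of joint laws with marginals $p$ and $q$. On a grid of $d$ dates, a default at $t$ is recorded at $\lceil t\rceil_d=\lceil td\rceil/d$. We allow $d=\infty$, with $\lceil t\rceil_\infty=t$. The portfolio loss and the worst-case CVA are

$$
\mathcal L^d=\sum_{k=1}^K\sum_{i=1}^nX^k(\lceil\tau_{ki}\rceil_d)\mathbf 1\{\tau_{ki}\le1\},\qquad 
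\mathrm{CVA}^d_*=\sup_{\mu\in\Pi(p,q)}\mathbb E_\mu\mathcal L^d. \tag{2.4}
$$

If $W$ and $\tau$ are required to be independent given $S$, the supremum becomes $nc^d_*$, where

$$
c^d_*=\sup_\gamma\ \mathbb E_\gamma\int_0^1X(\lceil t\rceil_d)\cdot f(t)\,dt \tag{2.5}
$$

and $\gamma$ ranges over couplings of $W$ and $S$. We omit the superscript when $d=\infty$. The difference $\mathrm{CVA}_*-nc_*$ is the idiosyncratic wrong-way risk that we want to evaluate.

## 3 Worst-Case Portfolio CVA

### 3.1 A Bound for Finite Portfolios

We begin with a bound that requires no limit.

**Proposition 3.1.** *For all $n$ and all finite $d$,*

$$
0\le \mathrm{CVA}^d_*-nc^d_*\le\sqrt n\sum_{k=1}^K\left[\Big(\frac43+\frac{\ln d}{\pi}\Big)\sqrt{\mathbb P(\tau_{k1}\le1)\,\mathbb E(M_1^k)^2}+\sqrt{\mathbb E\|A^k\|_{\rm v}^2}\right].
$$

The proof is in Appendix A. The next results show that the logarithm is real.

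### 3.2 Expansion as $n\to\infty$

Write $\|\cdot\|_{\rm tr}$ for the sum of the singular values of a matrix, and define

$$
\Gamma=\int_0^1\Big\|\operatorname{diag}\big(\sqrt{f(t)}\big)\,\sigma_t\Big\|_{\rm tr}dt,\qquad
\kappa=\max\{\mathbb E_\gamma\Gamma:\ \mathbb E_\gamma\langle X,f\rangle=c_*\}. \tag{3.1}
$$

Both $c_*$ and $\kappa$ are attained (Appendix C.1). With independent defaults no optimization is needed, and $\kappa=\mathbb E\Gamma$.

Call the credit model *low-dimensional* if there are deterministic orthogonal projections $\mathsf P_r$ on $L^2([0,1];\mathbb R^K)$, of rank at most $r$, such that

$$
\mathbb E\|f-\mathsf P_rf\|^2=O(r^{-\beta})\quad\text{for every }\beta>0. \tag{3.2}
$$

This holds for independent defaults and whenever $S$ takes finitely many values. Section 5.3 verifies it for the Gaussian copula.

**Theorem 3.1.** *Under (2.2) and (2.3),*

$$
\limsup_{n\to\infty}\frac{\mathrm{CVA}_*-nc_*}{\sqrt n\,\ln n}\le\frac\kappa\pi .
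$$

*If the credit model is low-dimensional, the ratio converges to $\kappa/\pi$.*

### 3.3 Stochastic Intensities

Condition (3.2) cannot be dropped. Consider intensities of the Black–Karasinski [4] type. Let $S$ be a $K$-dimensional Brownian motion, and set

$$
dY_t=(\alpha(t)-aY_t)\,dt+v\,dS_t,\qquad\lambda_k(t)=e^{Y^k_t},\qquad f_k(t)=\lambda_k(t)e^{-\int_0^t\lambda_k(s)ds}. \tag{3.3}
$$

Here $Y_0$ is fixed, $\alpha$ is a bounded function, and $a$ and $v$ are $K\times K$ matrices.

**Theorem 3.2.** *Suppose (2.2) holds and the credit model is (3.3) with $v$ invertible. Then*

$$
\lim_{n\to\infty}\frac{\mathrm{CVA}_*-nc_*}{\sqrt n\,\ln n}=\frac\kappa{2\pi}.
$$

The factor of one half is the same for every invertible $v$, however small. Both theorems are proved in Appendix C.

## 4 Relative Entropy Constraints and Estimation

In this section defaults are independent. Then $\mathrm{CVA}_0^d:=nc_*^d$ is the CVA under the product law $\nu=p\otimes q$.

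### 4.1 The Constrained Problem

Write $D(\mu|\nu)=\mathbb E_\mu\ln(d\mu/d\nu)$ for relative entropy. For $\eta\in(0,\infty]$, the portfolio version of the constrained bound in [10] is

$$
\mathrm{CVA}^d_\eta=\sup\{\mathbb E_\mu\mathcal L^d:\ \mu\in\Pi(p,q),\ D(\mu|\nu)\le\eta\}.
$$

**Theorem 4.1.** *Suppose defaults are independent and (2.2) and (2.3) hold. If $n$, $d$ and $\eta$ vary in any way such that $\min(n,d,\eta)\to\infty$, then*

$$
\frac{\mathrm{CVA}^d_\eta-\mathrm{CVA}^d_0}{\sqrt n\,\ln\min(n,d,\eta)}\longrightarrow\frac\kappa\pi .
$$

For example, with $d=\infty$ and $\kappa>0$, a budget of $\sqrt n$ yields half of the unconstrained correction, although the budget per name tends to zero.

### 4.2 Estimation

Draw market paths $W^1,\dots,W^N$ and credit scenarios $\tau^1,\dots,\tau^N$, all independent. Each scenario lists all $Kn$ default times. The estimator of [10] becomes

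$$
\widehat{\mathrm{CVA}}{}^d_*=\max\Big\{\sum_{i,j}P_{ij}\,\mathcal L^d(W^i,\tau^j):\ P_{ij}\ge0,\ \sum_iP_{ij}=\sum_jP_{ij}=\frac1N\Big\}.
$$

**Theorem 4.2.** *Suppose defaults are independent and (2.2) and (2.3) hold. If $\min(n,d,\ln N)\to\infty$, then*

$$
\frac{\mathbb E\,\widehat{\mathrm{CVA}}{}^d_*-\mathrm{CVA}^d_0}{\sqrt n\,\ln\min(n,d,\ln N)}\longrightarrow\frac\kappa\pi .
$$

Take $d=\infty$ and $\kappa>0$. If $N$ grows like a power of $n$, the estimator recovers a vanishing fraction of $\mathrm{CVA}_*-\mathrm{CVA}_0$ on average. It recovers a fraction $x\in(0,1)$ when $N=\exp(n^{x+o(1)})$. The proofs are in Appendix D.

## 5 Examples

### 5.1 A Forward Contract

Let $K=m=1$ and $X_t=W_t^+$, and let defaults be independent with constant hazard rate $\lambda$. Then $\sigma_t=\mathbf 1\{W_t>0\}$, so

$$
\kappa=\frac{1-e^{-\lambda/2}}{\sqrt\lambda},\qquad c_*=\int_0^1\sqrt{\frac t{2\pi}}\,\lambda e^{-\lambda t}dt .
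$$

An annual hazard rate of 4% over ten years corresponds to $\lambda=0.4$, giving $\kappa\approx0.287$ and $c_*\approx0.084$. The leading correction is then about $1.08\ln n/\sqrt n$ times the independent CVA, or 24% at $n=1000$. This figure indicates scale only, since terms of order $\sqrt n$ need not be negligible at that size.

### 5.2 Several Market Factors

Suppose all classes have the same deterministic default density, and the rows of $\sigma$ are constant unit vectors. If the rows agree up to sign, then $\kappa=\sqrt K\int\sqrt{f_1}$. If they are orthogonal, then $\kappa=K\int\sqrt{f_1}$. Spreading exposures over independent market factors thus increases the worst case, because each factor can be aligned with a different group of defaults. Opposite volatilities give no offset, since changing the sign of a row preserves the trace norm.

### 5.3 The Gaussian Copula

Let $\tau_{ki}\le t$ when $\rho_kS_k+\sqrt{1-\rho_k^2}\,\epsilon_{ki}\le\Phi^{-1}(F_k(t))$. Here $|\rho_k|<1$, each $S_k$ is standard normal, and the $\epsilon_{ki}$ are standard normals independent of each other and of $S$. Suppose each $F_k$ has a bounded density. With $h_j$ the orthonormal Hermite polynomials, Mehler's formula gives

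$$
f_k(t)=F_k'(t)\sum_{j\ge0}\rho_k^j\,h_j\big(\Phi^{-1}(F_k(t))\big)\,h_j(S_k).
$$

The terms are orthogonal in $L^2(\mathbb P\otimes dt)$, and the $j$th has squared norm at most $\rho_k^{2j}\sup F_k'$. Truncating the series gives (3.2), with exponential decay.

## 6 Adding Martingale Constraints

Let $Z=\int\sigma^ZdW$ be an $\mathbb R^h$-valued martingale with $\mathbb E\int_0^1|\sigma^Z_t|^4dt<\infty$, such that the components of $Z_1$ are linearly independent. Following Section 6 of [10], impose

$$
\mathbb E_\mu Z(\tau_{ki}\wedge1)=0\quad\text{for all }k,i. \tag{6.1}
$$

Let $\mathrm{CVA}_Z$ be the supremum of $\mathbb E_\mu\mathcal L$ over those $\mu\in\Pi(p,q)$ that satisfy (6.1).

**Theorem 6.1.** *Suppose defaults are independent, each $f_k$ is positive almost everywhere, and (2.2) and (2.3) hold. Then*

$$
\lim_{n\to\infty}\frac{\mathrm{CVA}_Z-\mathrm{CVA}_0}{\sqrt n\,\ln n}=\frac1\pi\min_{\beta\in\mathbb R^{K\times h}}\mathbb E\int_0^1\Big\|\operatorname{diag}\big(\sqrt{f(t)}\big)(\sigma_t-\beta\sigma^Z_t)\Big\|_{\rm tr}dt .
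$$

The proof is in Appendix E. The constant is the residual volatility of the best static hedge of the exposures by $Z$. In Section 5.1, the natural choice $Z=W$ leaves the leading term unchanged, because $\mathbb E|\mathbf 1\{W_t>0\}-\beta|\ge1/2$ for every $\beta$.

In contrast, imposing (6.1) on $M$ itself leaves only $O(\sqrt n)$. Indeed, $\sum_iM^k(\tau_{ki})\mathbf 1\{\tau_{ki}\le1\}$ equals $\sum_iM^k(\tau_{ki}\wedge1)$ minus $M_1^k$ times the number of survivors. That number has standard deviation at most $\sqrt n$, and (A.3) below controls the contribution of $A$.

## 7 Concluding Remarks

In the portfolios studied here, idiosyncratic wrong-way risk per name vanishes at rate $\ln n/\sqrt n$ or faster. We have found the coefficient of this rate for low-dimensional credit models and for nondegenerate lognormal intensities. With independent defaults, sampled linear programs converge very slowly to this term, whereas its coefficient is an ordinary expectation in the market model.

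We have not identified the next term of the expansion or allowed the number of classes to grow with $n$. Extending Sections 4 and 6 to a random credit factor also remains open.

## A Proof of Proposition 3.1

Throughout the appendices, $C$ denotes constants that depend only on the market model and the law of $f$.

Let $\mathsf T$ be the $\ell\times\ell$ matrix with $\mathsf T_{ji}=\mathbf 1\{i\le j\}$. Put $r_j=4^{-j}\binom{2j}j$, and let $\mathsf R_{ji}=r_{j-i}\mathbf 1\{i\le j\}$. Since $\sum_jr_jx^j=(1-x)^{-1/2}$, we have $\mathsf T=\mathsf R^2$; this is the factorization in [2, 7]. By Wallis's inequalities, $r_j^2\le1/(\pi j)$ and $r_j^2\sim1/(\pi j)$. Therefore

$$
g_\ell:=\sum_{j=0}^{\ell-1}r_j^2\le\frac43+\frac{\ln\ell}\pi,\qquad g_\ell\sim\frac{\ln\ell}\pi. \tag{A.1}
$$

**Lemma A.1.** *Let $x_1,\dots,x_\ell$ be orthogonal random variables. Let $y_1,\dots,y_\ell$ satisfy $\mathbb E(\sum_jc_jy_j)^2\le\sum_jc_j^2\beta_j$ for all real $c_j$. Under any joint law of $x$ and $y$,*

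$$
\mathbb E\Big|\sum_{i\le j}x_iy_j\Big|\le g_\ell\Big(\sum_i\mathbb Ex_i^2\Big)^{1/2}\Big(\sum_j\beta_j\Big)^{1/2}.
$$

*Proof.* The sum equals $(\mathsf Rx)\cdot(\mathsf R^\top y)$. Each row and column of $\mathsf R$ has squared norm at most $g_\ell$. Hence $\mathbb E|\mathsf Rx|^2\le g_\ell\sum\mathbb Ex_i^2$ and $\mathbb E|\mathsf R^\top y|^2\le g_\ell\sum\beta_j$. Apply Cauchy–Schwarz. □

Define the idiosyncratic default noise by

$$
G^k(t)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\mathbf 1\{\tau_{ki}\le t\}-\int_0^tf_k(s)\,ds\Big),
$$

and write $G(I)$ for its increment over an interval $I$. Then

$$
\mathcal L^d=n\int_0^1X(\lceil t\rceil_d)\cdot f(t)\,dt+\sqrt n\int_0^1X(\lceil t\rceil_d)\cdot dG(t). \tag{A.2}
$$

Massart's inequality [15] gives $\mathbb P(\sup|G^k|>x\mid S)\le2e^{-2x^2}$, so $\mathbb E[\sup|G^k|^2\mid S]\le1$. Integration by parts then yields

$$
\mathbb E\Big|\int_0^1A^k(\lceil t\rceil_d)\,dG^k\Big|\le\mathbb E\big[\|A^k\|_{\rm v}\sup|G^k|\big]\le\big(\mathbb E\|A^k\|_{\rm v}^2\big)^{1/2}. \tag{A.3}
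$$

For finite $d$, let $x_i$ and $y_j$ be the increments of $M^k$ and $G^k$ over the grid cells. Then $\int M^k(\lceil t\rceil_d)\,dG^k=\sum_{i\le j}x_iy_j$. A conditional variance is at most a conditional second moment, so Lemma A.1 applies with $\beta_j$ the probability that $\tau_{k1}$ falls in cell $j$. Together with (A.1)–(A.3), this proves the upper bound. The lower bound follows by drawing $\tau$ independently of $W$ given $S$. □

## B Estimates Used in the Theorems

For a power of two $L$, divide $(0,1]$ into cells $I_j=((j-1)/L,j/L]$, and write $\Delta_j$ for an increment over $I_j$. For a power of two $J\le L$, group the cells into $J$ consecutive blocks of $\ell=L/J$ cells. Define

$$
D_L=\sum_{j=1}^LM\Big(\frac{j-1}L\Big)\cdot\Delta_jG,\qquad
B_{J,L}=\sum_{b=1}^J\ \sum_{i\le j\text{ in block }b}\Delta_iM\cdot\Delta_jG .
$$

Then $D_1=0$ and $D_L=D_J+B_{J,L}-B_{L,L}$. Apply Lemma A.1 to each block and class, and then Cauchy–Schwarz across them. This gives $\mathbb E|B_{J,L}|\le Cg_\ell$. Consequently, under every coupling,

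$$
\mathbb E|D_L-D_J-B_{J,L}|\le C,\qquad\mathbb E|D_L-D_J|\le Cg_{L/J}. \tag{B.1}
$$

### B.1 Removing the Finest Time Scales

**Lemma B.1.** *Let $R=\min(n,d,\eta)$ be large, and let $L$ be the largest power of two not exceeding $R/(\ln R)^2$. For every $\mu\in\Pi(p,q)$ with $D(\mu|p\otimes q)\le\eta$,*

$$
\Big|\mathbb E_\mu\int_0^1X(\lceil t\rceil_d)\cdot dG-\mathbb E_\mu D_L\Big|\le C\ln\ln R .
$$

*Proof.* Let $Q$ be the power of two with $R/2<Q\le R$. By (B.1), $\mathbb E|D_Q-D_L|\le C\ln\ln R$. In view of (A.3), it suffices to show for each $k$ that $|\mathbb E_\mu\mathcal E|\le C$, where

$$
\mathcal E=\int_0^1\big(M^k(\lceil t\rceil_d)-M^k(\underline t)\big)\,dG^k(t)
$$

and $\underline t$ is the left endpoint of the cell containing $t$. In this proof the cells $I_j$ have length $1/Q$.

Let $O_j$ be the supremum of $|M^k_t-M^k_{(j-1)/Q}|$ over $t\in(I_j\cup I_{j+1})\cap[0,1]$. Since $d\ge Q$, it bounds the integrand on $I_j$. Doob's inequality gives $\sum_j\mathbb EO_j^2\le C$.

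*Case $R=n$.* We have $|\mathcal E|\le\sum_jO_jv_j$, with $v_j$ the total variation of $G^k$ on $I_j$. Put $w_j=\int_{I_j}f_k$. Then $\mathbb E[v_j^2\mid S]\le w_j+4nw_j^2$ and $\sum_jw_j^2\le\|f\|^2/Q$. As $n<2Q$, we get $\sum_j\mathbb Ev_j^2\le C$, and Cauchy–Schwarz applies.

*Case $R=d$.* The $d$-grid cuts $I_j$ into at most three pieces, and the integrand is constant on each. Take $v_j$ to be the sum of the absolute increments of $G^k$ over these pieces. Then $|\mathcal E|\le\sum_jO_jv_j$ and $\sum_j\mathbb Ev_j^2\le3$.

*Case $R=\eta$.* Let $H_s=G^k(\{t:\underline t<s\le\lceil t\rceil_d\})$. The set is an interval contained in $[s-1/Q,s+1/Q]$. Put $w(s)=\int_{|t-s|\le1/Q}f_k(t)\,dt$. The fourth moment of a binomial variable gives $\mathbb E[H_s^4\mid S]\le3w(s)^2+w(s)/n$. Since $\int w^2\le4\|f\|^2/Q^2$, $\int w\le2/Q$ and $n\ge Q$, we obtain $\mathbb E\int H_s^4ds\le C/Q^2$. With $\sigma^k$ the $k$th row of $\sigma$, Cauchy–Schwarz and (2.2) give

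$$
\mathbb E_\mu\mathcal V\le C/Q,\qquad\text{where }\mathcal V=\int_0^1H_s^2|\sigma_s^k|^2ds .
$$

Under $\nu=p\otimes q$, the process $H$ is independent of $W$, and $\mathcal E=\int H\,dM^k$ by the stochastic Fubini theorem. Hence $\mathbb E_\nu\exp(\theta\mathcal E-\theta^2\mathcal V/2)\le1$ for all real $\theta$. The entropy inequality $\mathbb E_\mu F\le D(\mu|\nu)+\ln\mathbb E_\nu e^F$ (see [6]) yields

$$
\theta\,\mathbb E_\mu\mathcal E\le\eta+C\theta^2/Q .
$$

Take $\theta=\pm Q$ and use $\eta<2Q$. □

### B.2 Generating Defaults from a Gaussian Array

Let $\zeta=(\zeta_{jk})$ be an $L\times K$ array of independent standard normals, independent of $S$, and put $w_{jk}=\int_{I_j}f_k$. We generate $\tau$ as follows, using fresh randomness at each step.

1. Set $U_{jk}=\lceil L\Phi(\zeta_{jk})\rceil$. Independently for each $(j,k)$, draw $\zeta'_{jk}$ from the conditional law of $\zeta_{jk}$ given $U_{jk}$.
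2. Let $P_{jk}$ be the $\Phi(\zeta'_{jk})$-quantile of the Poisson law with mean $nw_{jk}$. Place $P_{jk}$ independent points in $I_j$ with density proportional to $f_k$. Place at $\infty$ a Poisson number of points with mean $n(1-\int f_k)$.
3. Order the $\tilde n_k$ points of class $k$ at random. Keep the first $n$ if $\tilde n_k\ge n$. Otherwise append $n-\tilde n_k$ independent draws from the conditional default law.

Given $S$, step 2 produces independent Poisson processes, so $(S,\tau)$ has law exactly $q$. The defaults depend on $\zeta$ only through $U$, which is uniform on a set of size $L^{KL}$.

Put $\Delta_j\hat G^k=(P_{jk}-nw_{jk})/\sqrt n$. Since $\tilde n_k$ is Poisson with mean $n$,

$$
\mathbb E\Big(\sum_j|\Delta_jG^k-\Delta_j\hat G^k|\Big)^2\le\mathbb E\frac{(\tilde n_k-n)^2}n=1. \tag{B.2}
$$

**Lemma B.2.** *Given $S$, the variables $e_{jk}=\Delta_j\hat G^k-\sqrt{w_{jk}}\,\zeta_{jk}$ are independent and centered. If $L\to\infty$ and $L/n\to0$, then $\sum_{j,k}\mathbb Ee_{jk}^2\to0$.*

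*Proof.* The first claim holds by construction. Let $\omega(x)\le2$ be the $L^2$ distance between a standardized Poisson variable with parameter $x$ and a standard normal, under the quantile coupling. The central limit theorem and equality of second moments imply $\omega(x)\to0$ as $x\to\infty$. Also $\delta_L:=\mathbb E(\zeta_{jk}-\zeta'_{jk})^2=2\,\mathbb E\operatorname{Var}(\zeta_{jk}\mid U_{jk})\to0$. For any $x_0>0$,

$$
\sum_j\mathbb E[e_{jk}^2\mid S]\le2\sum_jw_{jk}\big(\omega(nw_{jk})^2+\delta_L\big)\le\frac{8Lx_0}n+2\sup_{x\ge x_0}\omega(x)^2+2\delta_L .
$$

Pass to the limit, and then let $x_0\to\infty$. □

### B.3 The Contribution of a Range of Time Scales

The next lemma is the main step. Write $\mathcal I(\gamma)$ for the mutual information between $W$ and $S$ under $\gamma$.

**Lemma B.3.** *Consider any sequence of triples $(n,J,L)$ with $J\to\infty$, $\ell=L/J\to\infty$ and $L/n\to0$. For every $\varepsilon>0$, the following hold eventually along the sequence.*

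*(i) Every $\mu\in\Pi(p,q)$ satisfies $\mathbb E_\mu B_{J,L}\le g_\ell(\mathbb E_\mu\Gamma+\varepsilon)$.*

*(ii) Every coupling $\gamma$ of $W$ and $S$ with $\mathcal I(\gamma)\le J$ extends to a $\mu\in\Pi(p,q)$ with $\mathbb E_\mu D_L\ge g_\ell(\mathbb E_\gamma\Gamma-\varepsilon)$. In this extension, $W$ and $\tau$ are independent given $(S,U)$, with $U$ as in Section B.2.*

*Proof.* We may assume $\varepsilon\le1$, and it suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$.

*Reduction to a Gaussian bilinear form.* Choose a power of two $J_0$ and bounded processes $\tilde\sigma$ and $\varphi$, constant on each of $J_0$ equal intervals, with

$$
\mathbb E\int_0^1|\sigma-\tilde\sigma|^2dt\le\varepsilon^2,\qquad\mathbb E\int_0^1|\sqrt f-\varphi|^2dt\le\varepsilon^2 .
$$

We take $\varphi$ to be a nonnegative function of $S$, and $\tilde\sigma$ on each interval to be a function of $W$ up to its left endpoint. Put $\Theta=\operatorname{diag}(\varphi)\tilde\sigma$ and $\tilde\Gamma=\int_0^1\|\Theta_t\|_{\rm tr}dt$. The inequality

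$$
\|\operatorname{diag}(x)\,\sigma\|_{\rm tr}\le|x|\,|\sigma| \tag{B.3}
$$

gives $\mathbb E|\Gamma-\tilde\Gamma|\le C\varepsilon$ under every coupling. Once $J\ge J_0$, the process $\Theta$ has a single value $\Theta_b$ on block $b$.

Let $\xi^b$ be the $\ell\times m$ matrix with rows $\sqrt L\,\Delta_iW$, for $i$ in block $b$. Let $\zeta^b$ be the corresponding $\ell\times K$ part of $\zeta$. Define

$$
\tilde B=\frac1L\sum_{b=1}^J\operatorname{tr}\big((\zeta^b)^\top\mathsf T\,\xi^b\,\Theta_b^\top\big).
$$

Consider any joint law under which $W$ has law $p$ and the credit variables have the law in Section B.2. Three substitutions turn $B_{J,L}$ into $\tilde B$.

- Replace $\Delta_jG$ by $\Delta_j\hat G$. By (B.2) and Doob's inequality, the $L^1$ error is at most $C$.
- Replace $\Delta_j\hat G^k$ by $\varphi_{jk}\zeta_{jk}/\sqrt L$, where $\varphi_{jk}$ is the value of $\varphi_k$ on $I_j$. Given $S$, the differences are independent and centered. The triangle inequality in $L^2(I_j)$ gives $(\sqrt{w_{jk}}-\varphi_{jk}/\sqrt L)^2\le\int_{I_j}(\sqrt{f_k}-\varphi_k)^2$. By Lemma B.2, the differences therefore have total variance at most $2\varepsilon^2+o(1)$.
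- Replace $\Delta_iM$ by $\tilde\sigma\Delta_iW$. The differences are martingale increments with total variance at most $\varepsilon^2$.

Applying Lemma A.1 block by block to the last two substitutions, we obtain

$$
\mathbb E|B_{J,L}-\tilde B|\le g_\ell\,(C\varepsilon+o(1)), \tag{B.4}
$$

uniformly over all such joint laws.

*Proof of (i).* Extend $\mu$ by drawing the auxiliary variables of Section B.2 from their conditional law given $(S,\tau)$. Fix one of the $J_0$ intervals. Stack the matrices $\mathsf R^\top\zeta^b$ for its $J/J_0$ blocks into a matrix $\mathsf F$, and the matrices $\mathsf R\xi^b$ into a matrix $\mathsf H$. This interval contributes to $L\tilde B$ the amount

$$
\operatorname{tr}(\mathsf F^\top\mathsf H\,\Theta^\top)\le\tfrac12\|\Theta\|_{\rm tr}\big(\|\mathsf F^\top\mathsf F\|_{\rm op}+\|\mathsf H^\top\mathsf H\|_{\rm op}\big).
$$

The law of each Gram matrix on the right does not depend on $\mu$. Each has mean $(J/J_0)|\mathsf R|^2$ times the identity, and $|\mathsf R|^2\le\ell g_\ell$. Each entry is a sum of $J/J_0$ independent Gaussian quadratic forms with variance at most $2|\mathsf R|^4$. Each operator norm is therefore at most $Lg_\ell/J_0$ plus a nonnegative error with mean at most $C\sqrt J\,\ell g_\ell$. Since $\Theta$ is bounded, summing over the intervals gives

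$$
\mathbb E\tilde B\le g_\ell\big(\mathbb E\tilde\Gamma+C_\varepsilon J^{-1/2}\big),
$$

where $C_\varepsilon$ may depend on $\varepsilon$. With (B.4), this proves (i).

*Proof of (ii).* We use Föllmer's theorem [8] (see also [13]). If a law on path space has relative entropy $H<\infty$ with respect to Wiener measure, then under that law the path is a Brownian motion plus $\int u\,dt$, where $u$ is adapted and $\mathbb E\int|u|^2dt=2H$. Apply this conditionally on $S$. Under $\gamma$,

$$
W_t=\bar W_t+\int_0^tu_s\,ds,\qquad\mathbb E\int_0^1|u_s|^2ds\le2J,
$$

where $\bar W$ is a Brownian motion in the filtration generated by $S$ and the past of $W$. Define $\bar\xi^b$ from $\bar W$ as $\xi^b$ was defined from $W$.

Take polar decompositions $\mathsf T=\mathsf O(\mathsf T^\top\mathsf T)^{1/2}$ and $\Theta_b=\mathsf V_b(\Theta_b^\top\Theta_b)^{1/2}$, with $\mathsf O$ orthogonal and $\mathsf V_b$ the canonical partial isometry. Let $\chi^b$ be fresh $\ell\times K$ arrays of independent standard normals, and set

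$$
\zeta^b=\mathsf O\,\bar\xi^b\,\mathsf V_b^\top+\chi^b(\mathrm{Id}-\mathsf V_b\mathsf V_b^\top).
$$

Let $\mathcal F_b$ be generated by $S$, the path $W$ up to the start of block $b$, and the earlier arrays $\chi^{b'}$. Then $\Theta_b$ is $\mathcal F_b$-measurable and $\zeta^b$ is $\mathcal F_{b+1}$-measurable. Because $\mathsf V_b\mathsf V_b^\top$ is an orthogonal projection, $\zeta^b$ has independent standard normal entries given $\mathcal F_b$. Thus $\zeta$ is a standard normal array independent of $S$. Generate $\tau$ from $(S,\zeta)$ as in Section B.2. This defines $\mu$, with the stated conditional independence.

We first replace $\xi^b$ by $\bar\xi^b$ in $\tilde B$. We have $\sum_b|\xi^b-\bar\xi^b|^2\le\int|u|^2dt$ and $\mathbb E|\mathsf T^\top\zeta^b|^2\le K\ell^2$. The $L^1$ error is therefore at most $C_\varepsilon L^{-1}(JK\ell^2)^{1/2}(2J)^{1/2}$, which is bounded. Next,

$$
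\mathbb E\Big[\operatorname{tr}\big((\zeta^b)^\top\mathsf T\bar\xi^b\Theta_b^\top\big)\,\Big|\,\mathcal F_b\Big]=\operatorname{tr}(\mathsf O^\top\mathsf T)\operatorname{tr}(\mathsf V_b\Theta_b^\top)=\|\mathsf T\|_{\rm tr}\|\Theta_b\|_{\rm tr}.
$$

The singular values of $\mathsf T$ are $1/\big(2\sin\frac{(2j-1)\pi}{4\ell+2}\big)$ for $j=1,\dots,\ell$; see, for example, [16]. Using $\sin x\le x$, we get $\|\mathsf T\|_{\rm tr}\ge(\ell/\pi)\ln\ell$. Hence

$$
\mathbb E\tilde B\ge\frac{\ln\ell}\pi\,\mathbb E\tilde\Gamma-C_\varepsilon. \tag{B.5}
$$

Finally, the increment of $\hat G$ over block $b$ is a function of $S$, $\zeta^b$ and fresh randomness, so it is centered given $\mathcal F_b$. The value of $M$ at the start of the block is $\mathcal F_b$-measurable. By (B.2), it follows that $|\mathbb ED_J|\le C$. Combining this with (A.1), (B.1), (B.4) and (B.5) proves (ii). □

## C Proof of Theorems 3.1 and 3.2

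Here $d=\eta=\infty$, so $R=n$. Take $L$ as in Lemma B.1. By that lemma and (A.2), uniformly in $\mu$,

$$
\mathbb E_\mu\mathcal L=n\,\mathbb E_\mu\langle X,f\rangle+\sqrt n\,\mathbb E_\mu D_L+O(\sqrt n\ln\ln n). \tag{C.1}
$$

### C.1 Upper Bound in Theorem 3.1

The couplings of $W$ and $S$ form a weakly compact set. The maps $\gamma\mapsto\mathbb E_\gamma\langle X,f\rangle$ and $\gamma\mapsto\mathbb E_\gamma\Gamma$ are continuous on it. To see this, approximate the Hilbert space valued maps $W\mapsto(X,\sigma)$ and $S\mapsto(f,\sqrt f)$ in mean square by bounded continuous maps. By Cauchy–Schwarz and (B.3), the resulting errors are small uniformly in $\gamma$. In particular, $c_*$ and $\kappa$ are attained.

For $t>0$, let $\gamma_t$ maximize $\mathbb E_\gamma[\langle X,f\rangle+t\Gamma]$. Then $\mathbb E_{\gamma_t}\langle X,f\rangle\ge c_*-Ct$, so every limit point of $\gamma_t$ as $t\downarrow0$ attains $c_*$. Therefore $\limsup\mathbb E_{\gamma_t}\Gamma\le\kappa$, and

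$$
\max_\gamma\mathbb E_\gamma[\langle X,f\rangle+t\Gamma]\le c_*+t\kappa+o(t). \tag{C.2}
$$

Take $J$ of order $\ln n$. By (B.1), $\mathbb E|D_J|\le C\ln\ln n$, while $g_\ell\sim(\ln n)/\pi$. Lemma B.3(i) and (C.1) give, uniformly in $\mu$,

$$
\mathbb E_\mu\mathcal L\le n\,\mathbb E_\mu[\langle X,f\rangle+t_n\Gamma]+o(\sqrt n\ln n),\qquad t_n=g_\ell/\sqrt n. \tag{C.3}
$$

Now apply (C.2).

### C.2 Lower Bounds

An optimal coupling of $W$ and $S$ may have infinite mutual information, so we first approximate it.

**Lemma C.1.** *Let $\mathsf P$ be an orthogonal projection, depending on $n$, of rank at most $r_n\le n$. Suppose*

$$
\mathbb E\|f-\mathsf Pf\|^2\to0,\qquad\mathbb E\|X-\mathsf PX\|^2\;\mathbb E\|f-\mathsf Pf\|^2=O(1/n).
$$

*Then there are couplings $\gamma_n$ with $\mathcal I(\gamma_n)\le Cr_n\ln n$, $\mathbb E_{\gamma_n}\langle X,f\rangle\ge c_*-O(n^{-1/2})$, and $\mathbb E_{\gamma_n}\Gamma\to\kappa$.*

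*Proof.* Let $\hat S$ list the integer parts of the coordinates of $n\mathsf Pf$ in an orthonormal basis of the range of $\mathsf P$. Each is an integer variable with absolute mean at most $Cn$, so its entropy is at most $\ln n+C$.

Draw $(W,S')$ from a coupling that attains $c_*$ and $\kappa$. Using fresh randomness, draw $S$ from its conditional law given $\hat S=\hat S'$. Let $\gamma_n$ be the law of $(W,S)$. Its mutual information is at most the entropy of $\hat S$.

Write $f'$ and $\Gamma'$ for the quantities computed from $S'$. We have $\|\mathsf P(f-f')\|\le\sqrt{r_n}/n\le n^{-1/2}$, and so

$$
\mathbb E|\langle X,f-f'\rangle|\le n^{-1/2}\,\mathbb E\|X\|+2\big(\mathbb E\|X-\mathsf PX\|^2\,\mathbb E\|f-\mathsf Pf\|^2\big)^{1/2}=O(n^{-1/2}).
$$

By (B.3) and $(\sqrt x-\sqrt y)^2\le|x-y|$, we also have $\mathbb E|\Gamma-\Gamma'|\le C(\mathbb E\|f-f'\|)^{1/2}\to0$. □

Suppose the lemma applies with $r_n$ of order $n^s$, where $0<s<1$. Choose $J\ge\mathcal I(\gamma_n)$ of order $r_n\ln n$. Then $g_\ell\sim(1-s)(\ln n)/\pi$, so Lemma B.3(ii) and (C.1) give

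$$
\liminf_{n\to\infty}\frac{\mathrm{CVA}_*-nc_*}{\sqrt n\ln n}\ge(1-s)\frac\kappa\pi. \tag{C.4}
$$

Under (3.2), every $s\in(0,1)$ is allowed. This completes the proof of Theorem 3.1.

In the model (3.3), $\sup_t\lambda_k(t)$ has moments of all orders and $\mathbb E|f(t)-f(t')|^2\le C|t-t'|$. Let $\mathsf P$ average over each of $\lceil\sqrt n\rceil$ equal intervals. Then $\mathbb E\|f-\mathsf Pf\|^2\le C/\sqrt n$. Also $\mathbb E\|X-\mathsf PX\|^2\le C/\sqrt n$, because the squared oscillations of $X$ on these intervals have bounded total expectation. Thus (C.4) holds with $s=1/2$, which is the lower bound in Theorem 3.2.

### C.3 Upper Bound in Theorem 3.2

The loss depends only on $(W,\tau)$. We may therefore redraw $S$ from its conditional law given $\tau$, and assume that *$W$ and $S$ are independent given $\tau$*. Take $J$ of order $\sqrt n$. We show that every such $\mu$ satisfies

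$$
|\mathbb E_\mu D_J|\le C. \tag{C.5}
$$

Then (C.3) holds for these $\mu$ with $g_\ell\sim(\ln n)/(2\pi)$, and (C.2) completes the proof.

Let $n_k(t)$ be the number of survivors in class $k$, and put $d\mathcal M^k=-dn_k(t)-n_k(t)\lambda_k(t)\,dt$. Since $n_k(t)=ne^{-\int_0^t\lambda_k}-\sqrt n\,G^k(t)$,

$$
dG^k=n^{-1/2}d\mathcal M^k-\lambda_kG^k\,dt. \tag{C.6}
$$

The likelihood of the defaults given $Y$ is

$$
\Lambda(\tau,Y)=\exp\sum_k\Big(\sum_{i:\tau_{ki}\le1}Y^k(\tau_{ki})-\int_0^1n_k(t)e^{Y^k_t}dt\Big).
$$

Let $h:[0,1]\to\mathbb R^K$ be deterministic and Lipschitz with $h(0)=0$. The derivative of $\ln\Lambda(\tau,Y+\epsilon h)$ at $\epsilon=0$ is $\int h\cdot d\mathcal M$. Shifting $Y$ by $\epsilon h$ amounts to shifting $S$ by $\epsilon\int v^{-1}(\dot h+ah)\,dt$. Put $\delta(h)=\int_0^1v^{-1}(\dot h+ah)\cdot dS$. For each fixed value of $\tau$, differentiating the Cameron–Martin formula gives

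$$
\mathbb E_S\Big[\Lambda(\tau,Y)\int h\cdot d\mathcal M\Big]=\mathbb E_S\big[\Lambda(\tau,Y)\,\delta(h)\big].
$$

Differentiation under the expectation is valid because $\sup|Y|$ has Gaussian tails. By Bayes' rule,

$$
\mathbb E\Big[\int h\cdot d\mathcal M\,\Big|\,\tau\Big]=\mathbb E[\delta(h)\mid\tau]. \tag{C.7}
$$

Now let $\Delta_j$ refer to the grid with $J$ cells. Let $h_j$ equal 0 before the $j$th cell, rise linearly across it, and equal 1 after it. Then $\bar M=\sum_jh_j\Delta_jM$ is the linear interpolation of $M$, and

$$
\int\bar M\cdot dG-D_J=\sum_j\Delta_jM\cdot\int_{I_j}h_j\,dG .
$$

By Cauchy–Schwarz, the right side has $L^1$ norm at most $C$. Next,

$$
\mathbb E\Big|\int\bar M^k\lambda_kG^kdt\Big|\le\big(\mathbb E\sup|M^k|^2\big)^{1/2}\Big(\mathbb E\big[\sup\lambda_k^2\ \mathbb E[\sup|G^k|^2\mid S]\big]\Big)^{1/2}\le C .
$$

Finally, let $h_{jk}$ be $h_j$ times the $k$th unit vector, so that $\mathbb E\delta(h_{jk})^2\le CJ$. Conditional independence and (C.7) give

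$$
\Big|\mathbb E\int\bar M\cdot d\mathcal M\Big|=\Big|\sum_{j,k}\mathbb E\big[\Delta_jM^k\,\delta(h_{jk})\big]\Big|\le C\sqrt J\sum_{j,k}\big(\mathbb E(\Delta_jM^k)^2\big)^{1/2}\le CJ .
$$

Since $J\le C\sqrt n$, these three bounds and (C.6) prove (C.5). □

## D Proof of Theorems 4.1 and 4.2

With independent defaults, (A.2) gives, for every coupling,

$$
\mathbb E_\mu\mathcal L^d=\mathrm{CVA}_0^d+\sqrt n\,\mathbb E_\mu\Psi,\qquad\Psi(W,\tau)=\int_0^1X(\lceil t\rceil_d)\cdot dG .
$$

Also $\mathbb E_\mu\Gamma=\kappa$, and the mutual information between $W$ and $S$ is zero.

### D.1 The Entropy Constraint

Take $R$ and $L$ as in Lemma B.1, and $J$ of order $\ln R$. Then $g_\ell\sim(\ln R)/\pi$ and $\mathbb E|D_J|\le C\ln\ln R$. Lemmas B.1 and B.3(i) give $\mathbb E_\mu\Psi\le(\kappa/\pi+o(1))\ln R$, uniformly over feasible $\mu$.

For the coupling in Lemma B.3(ii), $D(\mu|\nu)$ is the mutual information between $W$ and $\tau$. It is at most the entropy of $U$, which satisfies

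$$
KL\ln L\le KR/\ln R\le R/4 \tag{D.1}
$$

for large $R$. This coupling is therefore feasible. By Lemma B.1, it satisfies

$$
\mathbb E_\mu\Psi\ge g_\ell(\kappa-\varepsilon)-C\ln\ln R. \tag{D.2}
$$

Since $\varepsilon$ is arbitrary, Theorem 4.1 follows. □

### D.2 The Estimator

By Birkhoff's theorem, the estimator is the maximum of $N^{-1}\sum_i\mathcal L^d(W^i,\tau^{\psi(i)})$ over permutations $\psi$.

*Upper bound.* We use the familiar fact that a selection among $N$ samples carries at most $\ln N$ units of information; compare Russo and Zou [19]. Let $\psi$ be optimal, let $I$ be an independent uniform index, and let $\mu$ be the unconditional law of $(W^I,\tau^{\psi(I)})$. Both $I$ and $\psi(I)$ are uniform given the sample, so $\mu\in\Pi(p,q)$. For every event $E$,

$$
\mu(E)\le\frac1N\sum_{i,j}\mathbb P\big((W^i,\tau^j)\in E\big)=N\nu(E).
$$

Hence $D(\mu|\nu)\le\ln N$ and $\mathbb E\widehat{\mathrm{CVA}}{}^d_*\le\mathrm{CVA}^d_{\ln N}$. Apply Theorem 4.1.

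*Lower bound.* Take $\eta=\ln N$, and let $\mu$ be the coupling in (D.2). By (D.1), its label $U$ is uniform on a set of size $z\le N^{1/4}$. Let $p_x$ and $q_x$ be the laws of $W$ and $\tau$ given $U=x$, and let $y(x,x')$ be the mean of $\Psi$ under $p_x\otimes q_{x'}$. Conditional independence gives $\mathbb E_\mu\Psi=\mathbb E\,y(U,U)$. We have $p_x\le zp$, $q_{x'}\le zq$, and $\mathbb E_\nu\Psi^2\le\sum_k\mathbb E\sup|X^k|^2\le C$. Therefore $|y|\le Cz$.

Give each sampled path a label $U_i$, drawn from the law of $U$ given $W=W^i$. Give each credit scenario a label $U_j'$, drawn from the law of $U$ given $\tau=\tau^j$. The $2N$ labels are independent and uniform. Given all the labels, the samples are independent with laws $p_{U_i}$ and $q_{U'_j}$.

Using only the labels, choose $\psi$ to match as many equal labels as possible. The number of mismatches is half the $\ell^1$ distance between the two vectors of label counts. Its mean is at most $\frac12z\sqrt{2N/z}\le\sqrt{zN}$. Thus

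$$
\mathbb E\,\frac1N\sum_i\Psi(W^i,\tau^{\psi(i)})\ge\mathbb E_\mu\Psi-Cz\sqrt{z/N}\ge\mathbb E_\mu\Psi-CN^{-1/8}.
$$

The first term in (A.2) does not depend on $\psi$ after averaging over $i$, and it has mean $\mathrm{CVA}_0^d$. Now (D.2) proves Theorem 4.2. □

## E Proof of Theorem 6.1

Put $x(\mu)=(\mathbb E_\mu\mathcal L-\mathrm{CVA}_0)/(\sqrt n\ln n)$. Let $z(\mu)$ be the $K\times h$ matrix whose $k$th row is $\sum_i\mathbb E_\mu Z(\tau_{ki}\wedge1)/(\sqrt n\ln n)$. Randomly permuting the names within each class preserves both marginals and the loss. Hence (6.1) may be replaced by $z(\mu)=0$ without changing the supremum.

We have $Z(\tau_{ki}\wedge1)=Z_1+(Z(\tau_{ki})-Z_1)\mathbf 1\{\tau_{ki}\le1\}$ and $\mathbb EZ_1=0$. The exposure $X_t-\beta(Z_t-Z_1)$ satisfies (2.2) and has the same independent CVA as $X$. Applying Theorem 3.1 to it gives

$$
\phi_n(\beta):=\sup_\mu\{x(\mu)-\operatorname{tr}(\beta^\top z(\mu))\}\ \longrightarrow\ \phi(\beta):=\frac1\pi\,\mathbb E\int_0^1\big\|\operatorname{diag}(\sqrt f)(\sigma-\beta\sigma^Z)\big\|_{\rm tr}dt .
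$$

Positivity of $f$ and linear independence of the components of $Z_1$ make $\beta\mapsto\mathbb E\int\|\operatorname{diag}(\sqrt f)\beta\sigma^Z\|_{\rm tr}dt$ a norm. So $\phi(\beta)\to\infty$ as $|\beta|\to\infty$. The functions $\phi_n$ are finite and convex, so they converge locally uniformly. It follows that $\phi_n$ also tends to infinity for large $n$, and that $\min\phi_n\to\min\phi$.

For such $n$, the origin is interior to the convex set $\{z(\mu):\mu\in\Pi(p,q)\}$. Otherwise some $\beta\ne0$ would satisfy $\operatorname{tr}(\beta^\top z(\mu))\ge0$ for all $\mu$, and $\phi_n$ would be bounded above along a ray. The concave function $z\mapsto\sup\{x(\mu):z(\mu)=z\}$ therefore has a supergradient at the origin. Its value there equals $\min\phi_n$, which proves the theorem. □
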